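# On a Universal Weight Function for Modal Local Polynomial Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The variance of a modal local polynomial estimator depends on a weight function and on its bandwidth, and the best shape of the weight appears to depend on the unknown error law. We show that one shape is best for all bounded symmetric unimodal error densities at once. There is a compactly supported, unimodal $C^1$ density whose variance factor, minimized over the bandwidth alone, equals the inverse Fisher information of every such law. The global maximizer of the modal criterion attains this factor with a data-driven bandwidth and keeps the least squares bias. For this we assume a compactly supported design kernel, Hölder conditions on the error density at its mode and in the covariate, and no error moments. An exact integral test determines how flat a universal weight can be at the origin. In contrast, among errors with finite variance and information, a kernel weight with nonzero second derivative at the origin is efficient only for normal errors.

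**Keywords and Phrases:** Modal Regression, Local Polynomial, Fisher Information, Universal Function, Bandwidth Selection.

**AMS Classification:** 62G08; 62G20; 62G35.

## 1 Introduction

Suppose that $(X_i,Y_i)$, $i=1,\dots,n$, are independent observations from the model

$$Y=m(X)+\varepsilon, \tag{1.1}$$

with a symmetric unimodal error, and that $m$ and its derivatives are to be estimated at a point $x_0$. Local least squares is sensitive to outliers, and it loses information when the errors are not normal. Local M-estimators address both defects; see Tsybakov (1986), Fan, Hu and Truong (1994), and Fan and Jiang (2000).

Yao, Lindsay and Li (2012) weight the residuals by a normal density and tune its bandwidth $h_2$. Song, Wang and Yao (2009) (SWY) allow a general weight $W$ with $W''(0)\ne0$. Their main theorem says that the least squares bias is unchanged, while the error variance $\sigma^2$ is replaced by a factor $V_W(h_2;g)$ depending on the error density $g$. They also prove that $\inf_hV_W(h;g)\le\sigma^2$, and they ask which weights give a smaller mean squared error. Related questions of kernel choice are studied by Yamasaki and Tanaka (2019) for a vanishing bandwidth, and by Chacón and Fernández Serrano (2024) for a center of symmetry.

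No factor is smaller than $1/I(g)$, where $I(g)$ is the Fisher information. The procedures known to reach this bound estimate the *shape* of the loss, in the tradition of Stone (1975) and Bickel (1982). Linton and Xiao (2007) and Jin, Su and Xiao (2015) use an estimated local likelihood. Young, Shah and Samworth (2026) dispense with symmetry and homoscedasticity, given smoothness and moment conditions and a consistent estimator of the conditional score. Chichignoud and Lederer (2014) and Feng, Kao, Xu and Samworth (2024) also select the loss from the data, within families of convex losses.

We show that the shape need not be selected at all. To our knowledge, the following three facts are new.

1. One fixed weight satisfies $\inf_hV_W(h;g)=1/I(g)$ for every bounded symmetric unimodal $g$. Under the conditions of Section 3, the estimator of SWY with this weight and a data-driven $h_2$ attains that value. No error moment or derivative of $g$ is needed, and $I(g)$ may be infinite.
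2. For errors with a finite moment of order $2\alpha$, such a weight can satisfy $W'(t)=O(t^\alpha\omega(t))$, with $\omega(t)\downarrow0$ as $t\downarrow0$, if and only if $\int_0^1\omega(t)^2\,dt/t=\infty$. When the integral converges, every kernel weight obeying that bound has worst-case efficiency zero.
3. A kernel weight with $W''(0)\neq0$, such as the normal or the bisquare, is strictly inefficient at every non-normal error law covered by SWY, however its bandwidth is chosen.

The constant $1/I(g)$ itself is not new. The contribution is that a single weight attains it for all these laws, together with the exact condition for this to be possible. The results are asymptotic for each fixed error law. We claim no uniformity in $g$ and no finite sample advantage.

Section 2 recalls the estimator and its variance factor. Section 3 states the main results, Section 4 discusses the choice of bandwidth and weight, and Section 5 contains the proofs.

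## 2 Modal Local Polynomial and Its Variance Factor

Let $\hat\beta$ maximize

$$\sum_{i=1}^nK\Big(\frac{X_i-x_0}{h_1}\Big)\,W\Big(\frac{Y_i-\sum_{j=0}^p\beta_j(X_i-x_0)^j}{h_2}\Big) \tag{2.1}$$

over $\mathbb R^{p+1}$, and put $\hat m_v(x_0)=v!\hat\beta_v$. We call $W$ a *kernel weight* if it is an even $C^1$ probability density, nonincreasing on $[0,\infty)$, with bounded derivative.

For $\alpha\ge0$, let $\mathcal G_\alpha$ be the class of bounded even densities $g$ that are nonincreasing on $[0,\infty)$ and satisfy $\int|u|^{2\alpha}g(u)\,du<\infty$. We take $g(0)=g(0+)$. The class $\mathcal G_0$ has no moment restriction.

The Stieltjes measure $\Lambda=-dg$ is finite, odd, and nonnegative on $(0,\infty)$. For a bounded continuous function $\psi$, define

$$A(\psi)=\int\psi\,d\Lambda,\qquad B(\psi)=\int\psi^2g,\qquad V(\psi)=\frac{B(\psi)}{A(\psi)^2},$$

with $V(\psi)=\infty$ when $A(\psi)=0$. The variance factor is

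$$V_W(h;g)=V\big(-W'(\cdot/h)\big).$$

If $\psi'$ exists and is bounded, integration by parts gives $A(\psi)=\int\psi'g$. Thus, for bounded $W''$, our $V_W(h;g)$ is the factor $hG(h)/F^2(h)$ of SWY, where $F(h)=\int W''(t)g(th)\,dt$ and $G(h)=\int W'(t)^2g(th)\,dt$.

Let $I(g)=\int g'^2/g$ if $g$ is absolutely continuous, and $I(g)=\infty$ otherwise. We use the convention $1/\infty=0$. When $I(g)<\infty$, we have $A(\psi)=\int\psi s g$ with $s=-g'/g$. The Cauchy–Schwarz inequality therefore gives the classical bound

$$V(\psi)\ge1/I(g). \tag{2.2}$$

For normal errors this reads $V\ge\sigma^2$, which rules out the improvement sought at the end of Section 4.2 of SWY.

We call $W$ *universal for* $\mathcal G_\alpha$ if $\inf_hV_W(h;g)=1/I(g)$ for all $g\in\mathcal G_\alpha$. When $I(g)<\infty$, the efficiency of $W$ after the best choice of bandwidth is

$$\operatorname{eff}(W,g)=\frac1{I(g)\inf_hV_W(h;g)}\in[0,1].$$

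## 3 Universal Weight Function and Main Results

Write $\mu_j=\int t^jK(t)\,dt$, $\nu_j=\int t^jK^2(t)\,dt$ and $m_j=m^{(j)}(x_0)/j!$. With indices $0\le j,l\le p$, let

$$S=(\mu_{j+l}),\quad \tilde S=(\mu_{j+l+1}),\quad S^*=(\nu_{j+l}),\quad c_p=(\mu_{p+1+j}),\quad\tilde c_p=(\mu_{p+2+j}).$$

Let $e_1,\dots,e_{p+1}$ be the coordinate vectors, and let $e_0=0$. Denote the density of $X$ by $f$, the conditional density of $\varepsilon$ given $X=x$ by $g_x$, and put $g=g_{x_0}$. We use the following conditions.

**(m)** $m$ is of class $C^{p+1}$ near $x_0$.

**(f)** $f$ is continuous and positive at $x_0$.

**(g)** There are $C<\infty$ and $\kappa\in(0,1]$ such that, for $x$ near $x_0$ and $t>0$,

$$g_x\in\mathcal G_0,\qquad g_x(0)-g_x(t)\le Ct^\kappa,\qquad\int|g_x-g|\le C|x-x_0|^\kappa .$$

**(k)** $K$ is a bounded even density supported in $[-1,1]$.

**(h1)** $h_1\to0$ and $nh_1^3\to\infty$.

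For errors independent of $X$ with $g\in\mathcal G_0$, condition (g) only asks for Hölder continuity at zero. This holds for uniform errors. It also holds whenever $I(g)<\infty$, since then $\sqrt{g(0)}-\sqrt{g(t)}\le\frac12\sqrt{tI(g)}$.

The errors of SWY have finite variance and bounded $g''$. They have finite information, because $g'^2\le2\|g''\|_\infty g$ and $\int|g'|/\sqrt g=4\sqrt{g(0)}$. Hence they are all covered. Our one additional restriction concerns the kernel $K$, which the statistician chooses.

As in Jaeckel (1971) and Yao, Lindsay and Li (2012), we select $h_2$ by minimizing an estimated variance. We use the observations just outside the kernel window, namely those with $h_1<|X_i-x_0|\le2h_1$. Let $\hat\varepsilon_i$ be $Y_i$ minus the median of these responses, and let "ave" denote the average over these observations. Put

$$N=\big\lceil\sqrt{\log(1/h_1)}\,\big\rceil,\qquad\delta=e^{-N},\qquad\psi_j(u)=-W'(e^{-j}u),$$

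$$\hat A_j=\operatorname{ave}\frac{\psi_j(\hat\varepsilon_i+\delta)-\psi_j(\hat\varepsilon_i-\delta)}{2\delta},\qquad\hat B_j=\operatorname{ave}\,\psi_j(\hat\varepsilon_i)^2 .$$

The selected bandwidth is

$$\hat h_2=e^{\hat\jmath},\qquad\hat\jmath=\mathop{\arg\min}_{1\le j\le N}\frac{\hat B_j+1/N}{\hat A_j^2}. \tag{3.1}$$

Denote the minimum in (3.1) by $\hat V$.

**Theorem 3.1.** *For every $\alpha\ge0$ there is a kernel weight $W_\alpha$, supported in $[-1,1]$, of class $C^{\lfloor\alpha\rfloor+1}$ and depending only on $\alpha$, with the following property. Assume (m), (f), (g), (k), (h1) and $g\in\mathcal G_\alpha$, and take $W=W_\alpha$ and $h_2=\hat h_2$. Then $\hat V\to1/I(g)$ in probability, and (2.1) has a global maximizer with probability tending to one. For any measurable choice of the maximizer and $0\le v\le p$,*

$$\hat m_v(x_0)-m^{(v)}(x_0)=\mathrm{Bias}_v+\frac{Z_{n,v}}{\sqrt{nh_1^{2v+1}}},\qquad Z_{n,v}\Longrightarrow N\Big(0,\ \frac{v!^2\,e_{v+1}^TS^{-1}S^*S^{-1}e_{v+1}}{f(x_0)\,I(g)}\Big), \tag{3.2}$$

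*where*

$$\mathrm{Bias}_v=v!\,h_1^{p+1-v}\big\{m_{p+1}e_{v+1}^TS^{-1}c_p+o_P(1)\big\}. \tag{3.3}$$

*Suppose in addition that $p-v$ is even, $g_x=g$ near $x_0$, $m$ is $C^{p+2}$ near $x_0$, and $f'(x_0)$ exists. Then, with $d=f'(x_0)/f(x_0)$,*

$$\mathrm{Bias}_v=v!\,h_1^{p+2-v}\big\{(m_{p+2}+d\,m_{p+1})e_{v+1}^TS^{-1}\tilde c_p-d\,m_{p+1}e_v^TS^{-1}c_p+o_P(1)\big\}. \tag{3.4}$$

Thus the $C^1$ weight $W_0$ needs no moments, and the $C^2$ weight $W_1$ covers all the errors of SWY. Bias and variance refer to the terms of the expansion (3.2); convergence of moments is not asserted.

Formulas (3.3) and (3.4) are the biases of local least squares; compare Ruppert and Wand (1994). The second term of (3.4) is missing from the corresponding formula of SWY. It vanishes when $v=0$ or $f'(x_0)=0$, but for $p=v=1$ it equals $-d\,m_2\mu_2$.

The next theorem supplies the weights $W_\alpha$ and shows exactly how flat they can be at the origin.

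**Theorem 3.2.** *Let $\alpha\ge0$.*

*(a) Let $\omega:(0,1]\to(0,1]$ be nondecreasing, with $\omega(0+)=0$ and $\int_0^1\omega(t)^2\,dt/t=\infty$. There is a kernel weight $W\in C^{\lfloor\alpha\rfloor+1}$, supported in $[-1,1]$ and infinitely differentiable away from zero, such that*

$$|W'(t)|+|tW''(t)|\le Ct^\alpha\omega(t),\qquad 0<t\le1,$$

*and*

$$\inf_{h>0}V_W(h;g)=\inf_{j\in\mathbb N}V_W(e^j;g)=\frac1{I(g)}\qquad\text{for every }g\in\mathcal G_\alpha. \tag{3.5}$$

*(b) If a kernel weight satisfies $\int_0^1W'(t)^2t^{-2\alpha-1}\,dt<\infty$, then $\inf_g\operatorname{eff}(W,g)=0$. The infimum is over those $g\in\mathcal G_\alpha$ that have finite information and bounded derivatives of all orders.*

Together, (a) and (b) give the integral test stated in the introduction. For example, when $a>0$, a kernel weight universal for $\mathcal G_\alpha$ with $W'(t)=O\big(t^\alpha\log^{-a}(e/t)\big)$ exists exactly when $a\le1/2$. We take $W_\alpha$ to be the weight in (a) with $\omega(t)=\log^{-1/2}(e/t)$.

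## 4 Bandwidth and Weight Function Selection

### 4.1 Optimal Bandwidth

Let $p-v$ be odd and $I(g)<\infty$, and suppose that the leading constant in (3.3) is nonzero. The sum of the leading squared bias and the asymptotic variance is minimized at

$$h_{1,opt}=\left[\frac{(2v+1)\,e_{v+1}^TS^{-1}S^*S^{-1}e_{v+1}}{2(p+1-v)\,(m_{p+1}e_{v+1}^TS^{-1}c_p)^2\,f(x_0)\,I(g)\,n}\right]^{1/(2p+3)},$$

which satisfies (h1). The error law enters only through $1/I(g)$, and $\hat V$ estimates this consistently.

Now take any weight $W$ to which the theorem of SWY applies, and optimize both of its bandwidths. The ratio of our minimal asymptotic mean squared error to that of $W$ is

$$\operatorname{eff}(W,g)^{2(p+1-v)/(2p+3)}\le1. \tag{4.1}$$

### 4.2 Weight Function Selection

Condition (w) of SWY requires $W$ to be twice differentiable with $W'(0)=0$ and $W''(0)\ne0$. The weight $W_1$ fails only the last requirement. For a kernel weight this failure is necessary, although an unbounded weight can avoid it.

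**Theorem 4.1.** *(a) Let $W$ be a kernel weight for which $W''(0)$ exists and is nonzero. If $g\in\mathcal G_1$ and $I(g)<\infty$, then $\operatorname{eff}(W,g)=1$ if and only if $g$ is normal. The infimum of $\operatorname{eff}(W,g)$ over these $g$ is zero.*

*(b) There is an even $C^\infty$ function $W$, nonincreasing on $[0,\infty)$ and unbounded below, that satisfies (w), has bounded $W'$ and $W''$, and is universal for $\mathcal G_0$.*

So for the normal weight and the smoothed bisquare weight, the ratio (4.1) is strictly below one at every non-normal error law of SWY, and it can be arbitrarily small.

Theorems 3.2(b) and 4.1(a) also show that the smoothness of $W_0$ and $W_1$ cannot be raised on the Hölder scale. No kernel weight with Hölder continuous $W'$ is universal for $\mathcal G_0$, and none with Hölder continuous $W''$ is universal for $\mathcal G_1$.

## 5 Proofs of the Main Results

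We use two maximal inequalities for the empirical process $\mathbb G$ of an i.i.d. sample (van der Vaart and Wellner, 1996, Theorems 2.14.1 and 2.14.2).

**(E1)** If $\mathcal F$ consists of one bounded function multiplied by the indicators of a VC class of sets, then $E\sup_{\mathcal F}|\mathbb G|\le C$. The constant depends only on the bound and the VC index.

**(E2)** If $\mathcal F$ has an envelope with $L^2$ norm at most $b$, then
$$E\sup_{\mathcal F}|\mathbb G|\le C\int_0^b\sqrt{1+\log N_{[\,]}(\eta,\mathcal F,L^2)}\,d\eta,$$
where $N_{[\,]}$ is the bracketing number and $C$ is universal.

**Proof of Theorem 3.1.** We use Theorem 3.2(a), which is proved independently below. Write $h=h_1$ and $I=I(g)$. Constants $c,C$ do not depend on $n$ or $j$. For every $a>0$ we have

$$h^ae^{CN}\to0,\qquad N\delta^a\to0,\qquad (nh)^{-1/2}=o(h).$$

*Step 1: bounds uniform in $j$.* Both $|\psi_j(u)|$ and $|u\psi_j'(u)|$ are bounded uniformly in $j$ and $u\neq0$. The mean value theorem when $|t|\le|u|/2$, and boundedness otherwise, give

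$$|\psi_j(u+t)-\psi_j(u)|\le C\min(1,|t|/|u|). \tag{5.1}$$

Since $g_x(1)\le1/2$, condition (g) bounds $g_x(0)$ uniformly. Therefore

$$\sup_t\int\min(1,s/|u+t|)^2g_x(u)\,du\le Cs,\qquad s>0. \tag{5.2}$$

Put $\rho_j(u)=\int_0^u\psi_j$, so that $0\le\rho_j\le Ce^j$. With $\Lambda_x=-dg_x$, define

$$\lambda_{j,x}(t)=\int\psi_j(u+t)g_x(u)\,du=\int\rho_j(u+t)\,\Lambda_x(du).$$

This function is odd. It is nonnegative for $t\ge0$, because it equals $\int_0^\infty\psi_j(u)\{g_x(u-t)-g_x(u+t)\}\,du$. Its derivative is $\int\psi_j(u+t)\,\Lambda_x(du)$. Splitting this integral at $|u|=\sqrt{|t|}$ and using (5.1) and (g), we obtain

$$|\lambda_{j,x}'(t)-\lambda_{j,x}'(0)|\le C|t|^{\kappa/2},\qquad|t|\le1.$$

Let $A_j=A(\psi_j)=\lambda'_{j,x_0}(0)$ and $B_j=B(\psi_j)$, and let $|x-x_0|\le2h$. By (g), $|\lambda_{j,x}-\lambda_{j,x_0}|\le Ch^\kappa$. Comparing the two difference quotients at $t=h^{\kappa/2}$ gives $|\lambda'_{j,x}(0)-A_j|\le Ch^{\kappa^2/4}$. Consequently

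$$\sup_j\ \sup_{|x-x_0|\le2h}\ \sup_{|t|\le\delta}|\lambda_{j,x}'(t)-A_j|=o(1/N). \tag{5.3}$$

*Step 2: the selected bandwidth.* Given their indices, the observations used in (3.1) are i.i.d. Their number is $2nhf(x_0)(1+o_P(1))$.

By unimodality and $L^1$ continuity, $g_x\ge c$ on a fixed interval around zero for $x$ near $x_0$. Also $m(X_i)=m(x_0)+O(h)$. Each of the events $\pm(Y_i-m(x_0))>\sqrt h/2$ therefore has probability at most $1/2-c\sqrt h$. By Chebyshev's inequality, the median lies within $\sqrt h/2$ of $m(x_0)$ with probability tending to one. In that case $\max_i|\hat\varepsilon_i-\varepsilon_i|\le\sqrt h$ for large $n$.

Consider the averages of $\psi_j(\hat\varepsilon_i\pm\delta)$ and $\psi_j(\hat\varepsilon_i)^2$. Uniformly in $j\le N$:

- replacing $\hat\varepsilon_i$ by $\varepsilon_i$ changes them by $O_P(h^{1/4})$, by (5.1) and (5.2);
- replacing the averages by expectations changes them by $O_P(\sqrt N\,h)$;
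- replacing $g_x$ by $g$ changes them by $O(h^\kappa)$.

Together with (5.3), this yields

$$\max_{j\le N}\big(|\hat A_j-A_j|+|\hat B_j-B_j|\big)=o_P(1/N).$$

For each fixed $j$ with $A_j>0$, the criterion in (3.1) converges to $V(\psi_j)$. Hence $\hat V\le1/I+o_P(1)$ by (3.5). It follows that $\hat A_{\hat\jmath}^2\ge1/(N\hat V)\ge c/N$ with probability tending to one. Since $A_j\ge0$, we get $A_{\hat\jmath}/|\hat A_{\hat\jmath}|\to1$ in probability. Moreover, with probability tending to one, $A_{\hat\jmath}\ge1/N$ and $B_{\hat\jmath}\le\hat B_{\hat\jmath}+1/N$. By (2.2),

$$1/I\le V(\psi_{\hat\jmath})\le(1+o_P(1))\hat V\le1/I+o_P(1).$$

This proves the claim about $\hat V$.

Now condition on the set of indices with $|X_i-x_0|\le h$ and on all observations outside this window. This fixes $\hat\jmath$ and the number $n_0$ of observations in the window. Those observations are i.i.d. from the law of $(X,Y)$ given $|X-x_0|\le h$. By passing to almost surely convergent subsequences and using dominated convergence, it suffices to treat deterministic sequences $j\le N$ and $n_0$ such that

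$$A_j\ge1/N,\qquad V(\psi_j)\to1/I,\qquad n_0\sim2nhf(x_0). \tag{5.4}$$

From now on we drop the index $j$, and $E$ refers to the law in the window.

*Step 3: location of the global maximizers.* The variable $\xi=(X-x_0)/h$ has density $\frac12+o(1)$, uniformly on $[-1,1]$. Put

$$z(u)=(1,u,\dots,u^p)^T,\qquad r(u)=m(x_0+hu)-\sum_{k=0}^pm_k(hu)^k,\qquad\theta_k=h^k(\beta_k-m_k).$$

Maximizing (2.1) is equivalent to minimizing the sample average $M_n(\theta)$ of

$$K(\xi)\big\{\rho\big(\varepsilon+r(\xi)-\theta^Tz(\xi)\big)-\rho(\varepsilon)\big\}.$$

Its mean is $M(\theta)=E\,K(\xi)\Phi_X\big(r(\xi)-\theta^Tz(\xi)\big)$, where $\Phi_x(t)=\int_0^t\lambda_x$.

We have $\rho(u)=\int_0^\infty1\{|u|>s\}\psi(s)\,ds$, with $\psi\ge0$ on $(0,\infty)$ and $\int_0^\infty\psi\le Ce^N$. The sets $\{(y,z):|y-\theta^Tz|>s\}$ are unions of two half-spaces, so they form a VC class. By (E1),

$$\sup_{\theta\in\mathbb R^{p+1}}|M_n(\theta)-M(\theta)|=O_P(e^Nn_0^{-1/2})=o_P(A\sqrt h). \tag{5.5}$$

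The function $\Phi_x$ is even and nondecreasing on $[0,\infty)$. By (5.3) and (5.4), $At^2/4\le\Phi_x(t)\le At^2$ for $|t|\le\delta$ and large $n$. Since $S$ is positive definite and $K$ and $z$ are bounded on $[-1,1]$, there is $c>0$ with $E\,K(\xi)1\{|e^Tz(\xi)|\ge c\}\ge c$ for all unit vectors $e$. As $r=O(h)$ and $h^{1/4}=o(\delta)$, it follows that

$$\inf_{|\theta|\ge h^{1/4}}M(\theta)\ge cA\sqrt h,\qquad M(0)=O(Ah^2).$$

Thus $M$ attains its minimum in the ball $\mathcal B=\{|\theta|<h^{1/4}\}$. By (5.5), with probability tending to one, $M_n$ has global minimizers and all of them lie in $\mathcal B$.

Let $\Psi(\theta)=-\nabla M(\theta)=E\,Kz\,\lambda_X(r-\theta^Tz)$. By (5.3), uniformly on $\mathcal B$,

$$\nabla\Psi(\theta)=-\tfrac12A\{S+o(1)\},\qquad\Psi(0)=\tfrac12Ah^{p+1}\{m_{p+1}c_p+o(1)\}. \tag{5.6}$$

So $M$ is strictly convex on $\mathcal B$, and the unique zero of $\Psi$ there is

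$$\theta^*=h^{p+1}\{m_{p+1}S^{-1}c_p+o(1)\}. \tag{5.7}$$

Defining $\mathrm{Bias}_v=v!h^{-v}\theta_v^*$ gives (3.3).

*Step 4: normality.* Consider any coordinate of the functions

$$K(\xi)z(\xi)\big\{\psi\big(\varepsilon+r(\xi)-\theta^Tz(\xi)\big)-\psi(\varepsilon)\big\},\qquad\theta\in\mathcal B.$$

By (5.1) and (5.2), they have an envelope of $L^2$ norm at most $Ch^{1/8}$. For the same reason, the functions indexed by a ball of radius $s$ fit in one bracket of size $C\sqrt s$. Hence $N_{[\,]}(\eta)\le(1+Ch^{1/4}/\eta^2)^{p+1}$, and (E2) bounds their empirical process by $O_P(h^{1/8})=o_P(A)$.

A minimizer $\hat\theta\in\mathcal B$ satisfies $\nabla M_n(\hat\theta)=0$, and $E\{\psi(\varepsilon)\mid X\}=0$ by symmetry. Using (5.6), we obtain

$$\tfrac12\{S+o(1)\}\sqrt{n_0}\,(\hat\theta-\theta^*)=\frac1{\sqrt{n_0}}\sum_iK(\xi_i)z(\xi_i)\frac{\psi(\varepsilon_i)}A+o_P(1).$$

The summands are centered and bounded by $CN=o(\sqrt{n_0})$. Their covariance matrix is

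$$V(\psi)\{S^*/2+o(1)\}+O(N^2h^\kappa)\longrightarrow S^*/(2I).$$

Lindeberg's theorem, or Chebyshev's inequality when $I=\infty$, now gives

$$\sqrt{nh}\,(\hat\theta-\theta^*)\Longrightarrow N\Big(0,\frac{S^{-1}S^*S^{-1}}{f(x_0)I}\Big).$$

This is (3.2).

*Step 5: the case $p-v$ even.* Under the additional assumptions, $\lambda_x=\lambda$ does not depend on $x$. Define

$$\Psi^\circ(\theta)=\int K(u)z(u)\,\lambda\big(m_{p+1}(hu)^{p+1}-\theta^Tz(u)\big)\,du.$$

The deterministic part of Step 3 shows that $\Psi^\circ$ has a unique zero $\theta^\circ$ in $\mathcal B$, and that $\theta^\circ$ also has the expansion (5.7). Because $K$ is even and $\lambda$ is odd, the map $\theta_k\mapsto(-1)^{p+1-k}\theta_k$ sends zeros of $\Psi^\circ$ to zeros. By uniqueness, $\theta^\circ_v=0$.

Up to a positive constant, $\Psi$ equals

$$\Psi^f(\theta)=\int K(u)z(u)\,\lambda\big(r(u)-\theta^Tz(u)\big)\frac{f(x_0+hu)}{f(x_0)}\,du,$$

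whose derivative on $\mathcal B$ is $-A\{S+o(1)\}$. Uniformly for $|u|\le1$, the density ratio is $1+dhu+o(h)$ and

$$r(u)=m_{p+1}(hu)^{p+1}+m_{p+2}(hu)^{p+2}+o(h^{p+2}).$$

Subtracting $\Psi^\circ(\theta^\circ)=0$ and using (5.3), we find

$$\Psi^f(\theta^\circ)=Ah^{p+2}\big\{m_{p+2}\tilde c_p+d\,m_{p+1}(\tilde c_p-\tilde SS^{-1}c_p)+o(1)\big\},$$

and $\theta^*-\theta^\circ=A^{-1}\{S^{-1}+o(1)\}\Psi^f(\theta^\circ)$.

Write $S^{-1}c_p=(y_0,\dots,y_p)^T$. Symmetry of $K$ gives $y_p=0$, and the first $p$ columns of $\tilde S$ are the last $p$ columns of $S$. Hence $S^{-1}\tilde SS^{-1}c_p=(0,y_0,\dots,y_{p-1})^T$. Taking coordinate $v$ proves (3.4). □

The proof of Theorem 3.2 uses two lemmas. Let $\mathcal C$ be the set of odd continuous functions that vanish at infinity and are nonnegative on $(0,\infty)$. Fix a countable, uniformly dense subset $\mathcal D\subset\mathcal C$ of nonzero $C^\infty$ functions with compact support in $\mathbb R\setminus\{0\}$.

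**Lemma 5.1.** *For every $g\in\mathcal G_0$, $\inf_{q\in\mathcal D}V(q)=1/I(g)$.*

**Proof.** By Huber (1981, Chapter 4, Theorem 4.2), $I(g)$ is the supremum of $(\int\psi'g)^2/\int\psi^2g$ over compactly supported $C^1$ functions with $\int\psi^2g>0$. This holds whether or not $I(g)$ is finite.

Replacing $\psi$ by its odd part preserves $A$ and does not increase $B$. Replacing an odd $\psi$ by $\operatorname{sgn}(u)|\psi(u)|\in\mathcal C$ preserves $B$ and does not decrease $|A|$. Both $A$ and $B$ are continuous under uniform convergence. So the infimum is at most $1/I(g)$, and (2.2) gives the reverse inequality. □

The idea of placing a dense family along the translates of one function goes back to Birkhoff (1929). For a single weighted space, approximation by rescaled translates is known as supercyclicity; see Salas (1999). Here one function with prescribed decay must work for *every* integrable weight. We obtain it by repeating each target many times and averaging over the repetitions.

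**Lemma 5.2.** *Let $\Omega:[0,\infty)\to(0,1]$ be nonincreasing with $\int_0^\infty\Omega^2=\infty$, and let $r\ge1$ be an integer. Let $\mathcal H$ be a countable family of nonnegative, compactly supported $C^\infty$ functions whose derivatives of orders $0,\dots,r$ are bounded by one. Then there is a $C^\infty$ function $\varphi\ge0$, vanishing on $(-\infty,1]$, with $|\varphi^{(i)}|\le\Omega$ on $[0,\infty)$ for $0\le i\le r$, that has the following property. For every $\varphi_*\in\mathcal H$, every integrable $w\ge0$ and every $\eta>0$, there are arbitrarily large integers $\tau$, and corresponding numbers $a$ in the range of $\Omega$, such that*

$$\varphi(\tau+\cdot)\ge a\varphi_*,\qquad\int\varphi(\tau+y)^2w(y)\,dy\le a^2\Big(\int\varphi_*^2w+\eta\Big). \tag{5.8}$$

**Proof.** List $\mathcal H$ as $\varphi_1,\varphi_2,\dots$ so that every member occurs infinitely often. Choose integers $R_l\ge l$ with $\operatorname{supp}\varphi_l\subset[-R_l,R_l]$.

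Start with $T_1=0$. At stage $l$, put

$$\tau_{lk}=T_l+3R_lk,\qquad a_{lk}=\Omega(\tau_{lk}+R_l),\qquad k\ge1.$$

Since $\Omega$ is monotone and $\int\Omega^2=\infty$, we have $\sum_ka_{lk}^2=\infty$. Choose $n_l$ so that

$$Q_l:=\sum_{k=1}^{n_l}a_{lk}^2\ge l(T_l+1),$$

and set $T_{l+1}=T_l+3R_l(n_l+1)$. Define

$$\varphi(y)=\sum_{l\ge1}\sum_{k=1}^{n_l}a_{lk}\,\varphi_l(y-\tau_{lk}).$$

The sum is locally finite, its terms have disjoint supports, and those of stage $l$ lie in $(T_l+1,T_{l+1})$. On the support of each term, $a_{lk}\le\Omega(y)$. This gives the smoothness, support and derivative claims.

Fix $l$. We split $\sum_{k\le n_l}\int\varphi(\tau_{lk}+y)^2w(y)\,dy$ according to the stage in which $\tau_{lk}+y$ falls.

*Earlier stages.* For each $y$, at most $T_l+1$ values of $k$ have $\tau_{lk}+y\in(0,T_l)$. Since $\varphi\le1$, the contribution is at most $(T_l+1)\int w\le Q_l\,l^{-1}\int w$.

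*Stage $l$.* The contribution is

$$\sum_{j,k\le n_l}a_{lj}^2\int\varphi_l\big(y+3R_l(k-j)\big)^2w(y)\,dy .$$

The terms with $k=j$ sum to $Q_l\int\varphi_l^2w$. For fixed $j$ and $y$, at most one $k$ gives a nonzero integrand, and $k\ne j$ forces $|y|\ge2R_l$. The other terms therefore sum to at most $Q_l\int_{|y|\ge l}w$.

*Later stages.* Here $y\ge3R_l$, so $\varphi(\tau_{lk}+y)\le\Omega(\tau_{lk}+y)\le a_{lk}$. The contribution is at most $Q_l\int_{|y|\ge l}w$.

The total is at most $Q_l(\int\varphi_l^2w+\eta_l)$, where

$$\eta_l=l^{-1}\int w+2\int_{|y|\ge l}w\longrightarrow0 .$$

By the definition of $Q_l$, some $k\le n_l$ satisfies (5.8) with $\tau=\tau_{lk}$, $a=a_{lk}$, $\varphi_*=\varphi_l$ and $\eta=\eta_l$. Letting $l\to\infty$ along the occurrences of a given $\varphi_*$ completes the proof. □

**Proof of Theorem 3.2.** (a) Take $\Omega(y)=\omega(e^{-y})$ and $r=\lfloor\alpha\rfloor+1$. Let $\mathcal H$ consist of the functions

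$$\varphi_q(y)=c_q\,e^{\alpha y}q(e^{-y}),\qquad q\in\mathcal D,$$

where $c_q>0$ is small enough for the derivative bounds to hold. With $\varphi$ from Lemma 5.2, put

$$\psi(t)=\operatorname{sgn}(t)\,|t|^\alpha\varphi(-\log|t|),\qquad \psi(0)=0,\qquad W(t)=c\int_{|t|}^\infty\psi(s)\,ds,$$

where $c$ makes $W$ a density. The function $\psi$ is smooth away from zero and vanishes for $|t|\ge1/e$. It satisfies $|\psi^{(i)}(t)|\le Ct^{\alpha-i}\omega(t)$ for $0<t\le1$ and $i\le r$. For $i\le\lfloor\alpha\rfloor$ these derivatives tend to zero at the origin, so $\psi\in C^{\lfloor\alpha\rfloor}$. Hence $W$ is a kernel weight with the stated regularity.

Let $g\in\mathcal G_\alpha$. The function $w(y)=2e^{-(2\alpha+1)y}g(e^{-y})$ has integral $\int|u|^{2\alpha}g<\infty$. Fix $\eta>0$ and $q\in\mathcal D$ with $A(q)>0$, and take $\tau$ and $a$ from (5.8) with $\varphi_*=\varphi_q$.

The function $\tilde\psi(u)=e^{\alpha\tau}\psi(e^{-\tau}u)$ is odd, and for $u>0$,

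$$\tilde\psi(u)=u^\alpha\varphi(\tau-\log u)\ge a\,c_q\,q(u).$$

Since $\Lambda\ge0$ on $(0,\infty)$, this gives $A(\tilde\psi)\ge ac_qA(q)$. The substitution $y=-\log u$ gives

$$B(\tilde\psi)=\int\varphi(\tau+y)^2w(y)\,dy\le a^2\{c_q^2B(q)+\eta\}.$$

As $V$ is unchanged by scalar multiplication,

$$V_W(e^\tau;g)=V(\tilde\psi)\le V(q)+\frac{\eta}{c_q^2A(q)^2}.$$

Let $\eta\to0$, and apply Lemma 5.1 and (2.2) to obtain (3.5).

(b) Write $\psi=-W'$ and $\psi^h=\psi(\cdot/h)$. The function $\psi$ is bounded and integrable, so $0<\int\psi^2<\infty$. For any $g\in\mathcal G_0$ and $b>0$, as $h\to0$,

$$B(\psi^h)\sim h\,g(0)\int\psi^2,\qquad\int_{|u|>b}\psi^h(u)^2\,du=o(h). \tag{5.9}$$

We first construct a density whose tails dominate at large bandwidths. For $k\ge0$, let

$$q_k=\int_{e^{-k-1}}^{2e^{-k}}\psi(t)^2\,\frac{dt}t .$$

The hypothesis gives $\sum e^{2\alpha k}q_k<\infty$. We can therefore choose probabilities $\pi_k>0$ with $\sum e^{2\alpha k}\pi_k<\infty$ and $q_k/\pi_k\to0$. Let $g_0$ be the density of the mixture $\sum_k\pi_kN(0,e^{2k})$. It belongs to $\mathcal G_\alpha$, has bounded derivatives of all orders, and has $I(g_0)\le1$ by convexity of the information.

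Indicate the underlying density by a subscript, and let $Z$ be standard normal. For $e^k\le h\le e^{k+1}$,

$$\int_1^2\psi^h(u)^2\,du\le2q_k,\qquad B_{g_0}(\psi^h)\ge\pi_k\min_{1/e\le t\le1}E\psi(tZ)^2\ge c\,\pi_k .$$

Thus $\zeta_h=\psi^h/B_{g_0}(\psi^h)^{1/2}$ tends to zero in $L^2[1,2]$ as $h\to\infty$. By (5.9) it also tends to zero there as $h\to0$, and it is continuous in $h$. Hence

$$\{\zeta_h:h>0\}\text{ is relatively compact in }L^2[1,2]. \tag{5.10}$$

We now add information that no bandwidth can use. For $\eta<1/2$, let $k_\eta$ be the uniform density on $[-3/2,3/2]$ convolved with $\eta^{-1}\chi(\cdot/\eta)$, where $\chi$ is a smooth even density supported in $[-1,1]$. On the positive half-line, $k_\eta'$ is nonpositive and supported in $[3/2-\eta,3/2+\eta]$. Moreover $J_\eta=\int_1^2k_\eta'^2=c/\eta$, and $k_\eta'/\sqrt{J_\eta}\to0$ weakly in $L^2[1,2]$ as $\eta\to0$.

The density $g_\eta=(g_0+k_\eta)/2$ belongs to the class in the statement. It is bounded uniformly in $\eta$, and $g_0'$ and $k_\eta'$ have the same sign, so $I(g_\eta)\ge cJ_\eta$. On the other hand, $B_{g_\eta}(\zeta_h)\ge1/2$. Weak convergence is uniform on compact sets, so (5.10) gives

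$$\sup_hA_{g_\eta}(\zeta_h)\le\tfrac12\sqrt{I(g_0)}+\sup_h\Big|\int_1^2\zeta_hk_\eta'\Big|=o\big(\sqrt{J_\eta}\big).$$

Therefore $\operatorname{eff}(W,g_\eta)\to0$. □

**Proof of Theorem 4.1.** (a) Keep the notation $\psi=-W'$ and $\psi^h$, and let $s=-g'/g$. The function

$$H(h)=\frac1{V_W(h;g)}=\frac{(\int\psi^hs\,g)^2}{B(\psi^h)}$$

is continuous on $(0,\infty)$. Its denominator is positive because $\psi'(0)\ne0$.

Split the integral in the numerator at $|u|=b$. By (5.9) and the Cauchy–Schwarz inequality, $\limsup_{h\to0}H(h)\le\int_{|u|\le b}s^2g$ for every $b>0$. So $H(h)\to0$ as $h\to0$.

Since $|\psi(t)|\le C|t|$, we have $h\psi^h(u)\to\psi'(0)u$ in $L^2(g)$ as $h\to\infty$. As $\int u\,s(u)g(u)\,du=1$, it follows that $H(h)\to1/\sigma^2$.

Thus $\sup_hH(h)=I(g)$ holds exactly when $I(g)=1/\sigma^2$ or $H(h)=I(g)$ for some finite $h$. We use the equality case of the Cauchy–Schwarz inequality in each alternative.

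- In the first, $s(u)=u/\sigma^2$ on the interval $\{g>0\}$. Since $g$ is continuous, this holds exactly when $g$ is normal.
- In the second, $\log g$ is an affine function of the bounded function $W(\cdot/h)$ on $\{g>0\}$. This is impossible, because $g$ tends to zero at the ends of that interval.

For the last assertion, take $g_0$ standard normal. Then $\zeta_h$ converges in $L^2[1,2]$ both as $h\to0$ and as $h\to\infty$. So (5.10) holds, and the rest of the proof of Theorem 3.2(b) applies.

(b) Apply Lemma 5.2 with $\Omega\equiv1$, $r=1$ and $\varphi_q(y)=c_q\,q(e^y)$, $q\in\mathcal D$. Then $a=1$ in (5.8). Take $\chi$ as above with $\chi(0)>0$, and put

$$\psi(t)=\operatorname{sgn}(t)\,\varphi(\log|t|)+t\chi(t),\qquad W(t)=-\int_0^t\psi .$$

The first term of $\psi$ vanishes for $|t|\le e$. Hence $W$ is smooth, has bounded first and second derivatives, and satisfies $W''(0)=-\chi(0)\ne0$. It is unbounded below because each $\varphi_q$ recurs at arbitrarily large translates.

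Let $h=e^{-\tau}$. In $\psi(\cdot/h)$, the second term is bounded and supported in $[-h,h]$, where the first term vanishes. It therefore adds $O(h)$ to $B$ and a nonnegative amount to $A$. Applying (5.8) with $w(y)=2e^yg(e^y)$ gives, for arbitrarily large $\tau$,

$$V_W(e^{-\tau};g)\le V(q)+\frac{\eta+O(e^{-\tau})}{c_q^2A(q)^2}$$

whenever $A(q)>0$. Lemma 5.1 and (2.2) complete the proof. □
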